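# A Sharp Quota Threshold for Fair Diversification with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Fair Max-Min Diversification with $m$ overlapping groups, where the output must contain a $1-\epsilon$ fraction of every quota. Let $\varphi(\epsilon)=\epsilon+(1-\epsilon)\ln(1-\epsilon)$. For every fixed rational $\epsilon\in(0,1)$, the problem has a sharp threshold at quotas of size $\ln m/\varphi(\epsilon)$. If quotas may be smaller than this by any constant factor, then every constant approximation ratio is NP-hard to achieve, even on the real line. From the threshold on, a deterministic polynomial-time algorithm achieves ratio 3 in every metric space, and the optimal ratio 2 when $\epsilon\le 1/2$. We also prove the corresponding bounds for extended metric spaces.

## 1 Introduction

A sample of a large dataset often has to be both spread out and representative. An agency choosing monitoring sites, for example, wants no two sites to be close together. It also wants enough sites for every region, habitat and type of land use. Such categories are numerous, and they overlap. Fair Max-Min Diversification models this task: select $k_i$ points from each group $i$ while maximizing the smallest distance between selected points.

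Gao [2024] describes three modifications of the problem: relaxed fairness, overlapping groups, and *extended metric spaces*, whose triangle inequality carries a factor $c$. That paper considers them one at a time and leaves their combinations open. For disjoint groups, it shows that quotas $k_i\ge 2\epsilon^{-2}\ln(2m)$ suffice for a 6-approximation with $(1-\epsilon)$-fairness. It also shows that the Chernoff bound cannot give a constant smaller than 2.

We apply all three modifications together. Once groups overlap, the constant 2 turns out to limit every polynomial-time algorithm as $\epsilon\to0$, unless P = NP. Define
$$\varphi(\epsilon)=\epsilon+(1-\epsilon)\ln(1-\epsilon)=\sum_{j\ge2}\frac{\epsilon^j}{j(j-1)} .$$
Then $\varphi(\epsilon)\ge\epsilon^2/2$, and $\varphi(\epsilon)\sim\epsilon^2/2$ as $\epsilon\to0$. Ordinary metric spaces are the case $c=1$ below.

**Theorem 1.** *Assume* P ≠ NP. *Fix rationals $c\in(0,2]$ and $\epsilon\in(0,1)$, and a real $\tau>0$. Consider instances with $m$ overlapping groups in an extended metric space with factor $c$, in which every quota is at least $\tau\ln m$. The following holds for polynomial-time algorithms with $(1-\epsilon)$-fairness.*

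1. *Let $\tau<1/\varphi(\epsilon)$. If $c\le1$, no constant ratio is achievable. If $c>1$, the best ratio is exactly $1/(c-1)$.*
2. *Let $\tau\ge1/\varphi(\epsilon)$. The best ratio lies between $2/c$ and $(c+2)/c^2$. It is exactly $2/c$ if $\epsilon\le1/2$ or $\tau\ge2/\epsilon^2$.*

There is also an additive form. For arbitrary quotas, we obtain ratio $2/c$ while falling at most $\sqrt{2k_i\ln(2m)}$ points short in group $i$ (Corollary 8). For $c\le1$, the constant $\sqrt2$ is optimal for quotas between $\omega(\log m)$ and $m^{o(1)}$, unless NP ⊆ BPP (Theorem 3).

The best previous result we know for overlapping groups is a randomized 2-approximation in metric spaces for quotas of at least $4\epsilon^{-2}\ln(2m)$, due to Mestre et al. [2026]. We know of no earlier lower bound on the quota size. Our lower bounds on the quota size use overlap and make no claim about disjoint groups.

### Paper Organization

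Section 2 defines the problem and Section 3 reviews earlier results. Section 4 proves hardness below the threshold. Section 5 proves a Poisson lower tail for greedy rounding, and Section 6 turns it into the matching algorithm. Section 7 discusses the gap in the ratio that remains for $\epsilon>1/2$.

## 2 Definitions

### 2.1 Extended Metric Space

**Definition 1 (Extended Metric Space).** Let $\mathcal X$ be a set of $n$ points, and let $d$ be a symmetric distance that is positive on distinct points. The pair $(\mathcal X,d)$ is an *extended metric space with factor $c\in(0,2]$* if all distinct $u,v,w$ satisfy
$$c\cdot d(u,w)\le d(u,v)+d(v,w).$$

The restriction to distinct points is needed for $c>1$ to be possible. Throughout, $c$ and all distances are rational.

**Definition 2 (Diversity).** We write $div(S)=\min_{u\ne v\in S}d(u,v)$, with $div(S)=\infty$ if $|S|\le1$.

### 2.2 Overlapping Groups, α-Approximation and β-Fairness

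**Definition 3.** An instance consists of $(\mathcal X,d)$, possibly overlapping groups $\mathcal X_1,\dots,\mathcal X_m\subseteq\mathcal X$, and integer quotas $1\le k_i\le|\mathcal X_i|$. A set $S$ is *$\beta$-fair* if $|S\cap\mathcal X_i|\ge\beta k_i$ for all $i$, and *perfectly fair* if it is 1-fair. Let $l^*$ be the largest diversity of a perfectly fair set. For $\alpha\ge1$, the set $S$ is an *$\alpha$-approximation* if $div(S)\ge l^*/\alpha$.

We exclude the trivial case in which a single point is perfectly fair.

Our results also hold if $l^*$ is defined by the equalities $|S\cap\mathcal X_i|=k_i$, as in Gao [2024], on instances where these are feasible. That optimum is no larger than ours, and the yes-instances of our reductions meet every quota exactly.

## 3 Previous Work

### 3.1 Results With Perfect Fairness

Moumoulidou et al. [2020] introduced the problem and obtained ratio $3\binom{m}{\lfloor m/2\rfloor}-1$ for overlapping groups. Mahabadi et al. [2026] obtain ratio 6 for overlapping groups in time $2^{2^{O(m^2)}}\mathrm{poly}(n)$. For disjoint groups, Ansari et al. [2026] obtain ratio 4 for constant $m$ and ratio 2 for $m=2$. In extended metric spaces, Gao [2024] proves ratio $4/c^2$ for two disjoint groups.

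### 3.2 Results With Relaxed Fairness

Addanki et al. [2022] introduced a linear program that places weight at most 1 on every small ball. Each result below rounds this program and achieves $(1-\epsilon)$-fairness in metric spaces.

| Source | Groups | Ratio | Sufficient quota |
|---|---|---|---|
| Addanki et al. [2022] | disjoint | 6 | $3\epsilon^{-2}\ln(2m)$ |
| Gao [2024] | disjoint | 6 | $2\epsilon^{-2}\ln(2m)$ |
| Mestre et al. [2026] | overlapping | 2 | $4\epsilon^{-2}\ln(2m)$ |
| This paper | overlapping | 2 | $2\epsilon^{-2}\ln m$ |
| This paper, $\epsilon\le1/2$ | overlapping | 2 | $\ln m/\varphi(\epsilon)$ |

We use the greedy rounding of Mestre et al. [2026] and, like them, bound an exponential moment one step at a time. Our potential for this program is new. The derandomization is the method of pessimistic estimators of Raghavan [1988].

### 3.3 Lower Bounds

Addanki et al. [2022] show that ratios below 2 are NP-hard under $\beta$-fairness, for every constant $\beta>0$.

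Our reduction uses the many-prover test and the random partitions from the set cover threshold of Feige [1998]. Barman et al. [2021] use related gadgets to obtain Poisson-type ratios for coverage objectives. Charikar et al. [2011] prove hardness of discrepancy that is tight up to a constant factor. Here we need the exact large-deviation rate for the worst group.

## 4 Proof of Hardness Below the Threshold

**Theorem 2.** *Fix a rational $\epsilon\in(0,1)$ and $0<\tau<1/\varphi(\epsilon)$. Let $\alpha$ be any constant if $c\le1$, and let $\alpha<1/(c-1)$ if $c>1$. It is NP-hard to find a $(1-\epsilon)$-fair $\alpha$-approximation for overlapping groups whose quotas are all at least $\tau\ln m$. For $c\le1$, this holds on the real line.*

**Theorem 3.** *Fix $c\le1$, $\alpha\ge1$ and $\delta\in(0,1)$. Let $k(m)$ be an integer computable in time $\mathrm{poly}(m)$, with $k(m)/\ln m\to\infty$ and $k(m)=m^{o(1)}$. Consider instances with $m$ overlapping groups, each with quota $k=k(m)$. Unless* NP ⊆ BPP, *no polynomial-time algorithm finds an $\alpha$-approximation with at least $k-(1-\delta)\sqrt{2k\ln m}$ points from every group.*

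We reduce from Label Cover. An instance is a bipartite graph $(U,W,E)$ with a map $\pi_e:\Sigma\to\Gamma$ on each edge. Labelings $A:U\to\Sigma$ and $B:W\to\Gamma$ *satisfy* the edge $e=(u,w)$ if $\pi_e(A(u))=B(w)$.

**Fact** (Arora et al. [1998], Raz [1998]). *For every $\zeta>0$ there are finite sets $\Sigma,\Gamma$ for which it is NP-hard to distinguish the following cases. Yes: some labelings satisfy all edges. No: all labelings satisfy at most a $\zeta$ fraction of the edges.*

Both theorems follow from one construction. When points are partitioned into *clusters*, call a set *sparse* if it has at most one point in each cluster.

**Lemma 4.** *For all $\delta,\epsilon_1\in(0,1)$ there are constants $\zeta,K>0$ with the following property. Take a Label Cover instance of size $N$ as in the Fact, an integer $k$, and a rational $\epsilon\in(0,\epsilon_1]$ with $\epsilon k\ge K$. One can construct clusters of points and at most*
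$$M=KN^Kk^3e^{(1+\delta)k\varphi(\epsilon)}$$
*groups such that:*

- *in the Yes case, some sparse set has exactly $k$ points in every group;*
- *in the No case, every sparse set has fewer than $(1-\epsilon)k$ points in some group.*

*The construction takes deterministic time $2^{O(k)}N^{O(1)}$. It can also be done in randomized time $\mathrm{poly}(M)$, in which case the second property holds with probability at least $2/3$.*

*Proof.* **Parameters.** Choose $\eta\in(0,1/2)$ so small that $\lambda=(1+\eta)/(1-\eta)$ satisfies $\lambda\epsilon_1<1$ and
$$(1+\eta)\varphi(\lambda z)\le(1+\delta)\varphi(z)\qquad\text{for all }z\in(0,\epsilon_1].\tag{1}$$
This is possible because $\varphi(z)/z^2$ extends to a positive continuous function on $[0,1]$. Let $r\ge1+2/\eta$ be a power of two, let $\zeta=\eta/r^2$, and let $K\ge\max(r,1/\eta)$ be large enough.

**Step 1: random tests.** A *pattern* is a matrix $y\in\Gamma^{k\times r}$. It is *scattered* if at least $g=\lceil(1-\eta)k\rceil$ of its rows have $r$ distinct entries. A *test* is a function $f:[k]\times\Gamma\to[r]$. Put
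$$Z(f,y)=|\{(t,j)\in[k]\times[r]: f(t,y_{t,j})=j\}|,$$
and say that $f$ *catches* $y$ if $Z(f,y)<(1-\epsilon)k$. We claim that a uniformly random test catches any given scattered pattern with probability at least
$$\rho=(rk+1)^{-2}e^{-(1+\delta)k\varphi(\epsilon)} .$$

Write $Z=Z_1+Z_2$, where $Z_1$ counts over $g$ rows with distinct entries and $Z_2$ counts over the other rows. These two variables are independent. The variable $Z_1$ is binomial with parameters $rg$ and $1/r$. Since $\mathbb E Z_2=k-g$, Markov's inequality gives $\Pr[Z_2\le k-g]\ge1/(k+1)$.

Let $s=\lfloor\epsilon k\rfloor+1$ and $z=s/g$. From $\epsilon k\ge1/\eta$ we get $z\le\lambda\epsilon<1$. The standard bound $\binom ab\ge\frac1{a+1}(\frac ab)^b(\frac a{a-b})^{a-b}$ gives
$$
\begin{aligned}
\Pr[Z_1=g-s]&\ge\frac1{rg+1}(1-z)^{-g(1-z)}\Big(1+\frac z{r-1}\Big)^{-g(r-1+z)}\\
&\ge\frac1{rg+1}\exp\Big(-g\Big[\varphi(z)+\frac{z^2}{r-1}\Big]\Big)\\
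&\ge\frac1{rk+1}\,e^{-(1+\delta)k\varphi(\epsilon)} .
\end{aligned}
$$
The last line uses $z^2/(r-1)\le\eta\varphi(z)$ and (1). When both events occur, $Z\le k-s<(1-\epsilon)k$. This proves the claim.

**Step 2: a small family of tests.** There are $|\Gamma|^{rk}$ patterns. Hence a family $\mathcal F$ of $\lceil(rk\ln|\Gamma|+2)/\rho\rceil$ random tests catches every scattered pattern with probability at least $1-e^{-2}$.

A family of at most this size can also be found deterministically. Repeatedly choose a test that catches at least a $\rho$ fraction of the scattered patterns not yet caught. There are $2^{O(k)}$ tests and patterns, so this takes time $2^{O(k)}$.

**Step 3: the instance.** The points are the tuples $(t,j,u,a)\in[k]\times[r]\times U\times\Sigma$. Points with the same $(t,j,u)$ form a cluster.

A *star* is a sequence $\sigma=(e_1,\dots,e_r)$ of edges $e_j=(u_j,w)$ with a common endpoint $w\in W$. Repetitions are allowed. For every star $\sigma$ and every $f\in\mathcal F$, create the group
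$$\mathcal X_{\sigma,f}=\{(t,j,u_j,a): t\in[k],\ j\in[r],\ a\in\Sigma,\ f(t,\pi_{e_j}(a))=j\}.$$
The number of groups is at most $N^r|\mathcal F|\le M$.

**Yes case.** Let $A,B$ satisfy every edge, and select all points $(t,j,u,A(u))$. This set is sparse. The selected point $(t,j,u_j,A(u_j))$ lies in $\mathcal X_{\sigma,f}$ exactly when $j=f(t,B(w))$. So every group contains exactly one selected point for each $t\in[k]$.

**No case.** Let $S$ be sparse. Adding points can only raise its counts, so assume that it has exactly one point $(t,j,u,A_{t,j}(u))$ in each cluster. A star $\sigma$ then defines the pattern $y_{t,j}=\pi_{e_j}(A_{t,j}(u_j))$, and
$$|S\cap\mathcal X_{\sigma,f}|=Z(f,y).$$

Draw a star by choosing $w$ with probability proportional to its degree, and then choosing $r$ independent uniform edges at $w$. Fix $t$ and $j\ne j'$. Label $U$ by $A_{t,j}$. Label each $w$ by $\pi_{e'}(A_{t,j'}(u'))$, where $e'=(u',w)$ is a uniform edge at $w$. The expected fraction of satisfied edges equals $\Pr[y_{t,j}=y_{t,j'}]$, so this probability is at most $\zeta$.

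The expected number of rows of $y$ with a repeated entry is therefore at most $r^2\zeta k=\eta k$. Thus some star $\sigma$ gives a scattered pattern. Some $f\in\mathcal F$ catches this pattern, and then $|S\cap\mathcal X_{\sigma,f}|<(1-\epsilon)k$. □

*Proof of Theorem 2.* Choose $\delta\in(0,1)$ with $(1+2\delta)\tau\varphi(\epsilon)\le1$. Apply the deterministic construction with $\epsilon_1=\epsilon$ and $k=\lceil C\ln N\rceil$, for a large constant $C$. It takes polynomial time. For large $N$,
$$\ln m\le(1+\delta)k\varphi(\epsilon)+K\ln N+\ln(Kk^3)\le(1+2\delta)k\varphi(\epsilon).$$
Hence $k\ge\tau\ln m$. Give every group the quota $k$, and discard points that lie in no group. If some group has fewer than $k$ points, we can answer No at once.

Let the distance be 1 within a cluster and $D$ between clusters. Take any rational $D>\alpha$ if $c\le1$, and take $D=1/(c-1)$ if $c>1$. Every triangle is equilateral or has sides $1,D,D$. Since $c\le2$ and $cD\le1+D$, this is an extended metric space with factor $c$. For $c\le1$ we may instead place the clusters in unit intervals of the real line, separated by gaps of length $D$.

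In the Yes case $l^*\ge D$. An $\alpha$-approximation then has diversity above 1, so it is sparse. In the No case, no sparse set is $(1-\epsilon)$-fair. Checking whether the output is sparse and $(1-\epsilon)$-fair therefore decides Label Cover. □

*Proof of Theorem 3.* Take $K$ from Lemma 4 for $\delta$ and $\epsilon_1=1/2$. Let $m=N^C$ for an integer $C>K/\delta$, and let $k=k(m)$. Choose $\epsilon$ so that $\epsilon k$ is an integer exceeding $(1-\delta)\sqrt{2k\ln m}$ by at most 2.

As $N$ grows, $\epsilon\to0$ and $\epsilon k\to\infty$, so the lemma applies. Also $k\varphi(\epsilon)=(1+o(1))(1-\delta)^2\ln m$. Since $(1+\delta)(1-\delta)^2\le1-\delta$, for large $N$ we have
$$M\le m^{K/C+1-\delta+o(1)}\le m .$$
Use the randomized construction, and repeat groups until there are exactly $m$. The distances and the final check are those in the proof of Theorem 2. □

## 5 Proof of a Poisson Lower Tail for Greedy Rounding

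Let $G$ be a graph on a vertex set $V$ with positive weights $x_p$. Write $N[p]$ for the closed neighborhood of $p$, and $x(T)=\sum_{p\in T}x_p$.

*Greedy rounding* starts from $S=\emptyset$ and $R=V$. While $R\neq\emptyset$, it draws $p\in R$ with probability $x_p/x(R)$, adds $p$ to $S$, and deletes $N[p]$ from $R$. The output $S$ is an independent set. We consider two conditions on the weights:

- **(Ball)** $x(N[p])\le1$ for all $p$.
- **(Edge)** $x(N[p]\cup N[q])\le1$ for all $p$ and all $q\in N[p]$.

**Theorem 5.** *Suppose that* (Ball) *holds and $0<\theta\le1/2$, or that* (Edge) *holds and $0<\theta<1$. Then every $X\subseteq V$ satisfies*
$$\mathbb E\,(1-\theta)^{|S\cap X|}\le e^{-\theta x(X)} .$$

The right side is the value for a Poisson variable with mean $x(X)$. Under (Ball), Mestre et al. [2026] prove the larger bound $(1+\theta)^{-x(X)}$, for all $\theta\in(0,1)$.

The difficulty is that one draw outside $X$ can delete much of $X$. When this is possible, many points of $X$ share a neighbor. Drawing one of them deletes that neighbor, which helps the others. Our potential records this gain by valuing a point more highly when its remaining neighborhood is light.

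For $R\subseteq V$, define
$$
\Psi(R)=\begin{cases}\displaystyle\theta\sum_{q\in X\cap R}x_q\big(2-x(N[q]\cap R)\big)&\text{in the case (Ball)},\\[2mm] \theta\,x(X\cap R)&\text{in the case (Edge)}.\end{cases}
$$
The factor $2-w$ is the tangent at $w=1$ to the factor $1/w$ of the Caro–Wei bound. In both cases, $\Psi(V)\ge\theta x(X)$ and $\Psi(\emptyset)=0$.

**Lemma 6.** *Under the hypotheses of Theorem 5, every nonempty $R\subseteq V$ satisfies*
$$\sum_{p\in R}\frac{x_p}{x(R)}(1-\theta)^{\mathbf 1[p\in X]}e^{-\Psi(R\setminus N[p])}\le e^{-\Psi(R)} .$$

The lemma says that $(1-\theta)^{|S\cap X|}e^{-\Psi(R)}$ is a supermartingale. Comparing its first and last values proves Theorem 5.

*Proof of Lemma 6.* Both conditions pass to induced subgraphs, so restrict $G$ and $X$ to $R$. Put
$$w_p=x(N[p])\in(0,1],\qquad b_p=x(X\cap N[p])\in[0,1].$$
In each case we will write $\Psi(R\setminus N[p])=\Psi(R)-a_p+J_p$ with $J_p\ge0$. The lemma then reads
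$$\sum_px_p\big[(1-\theta)^{\mathbf 1[p\in X]}e^{a_p-J_p}-1\big]\le0.$$
Dropping $J_p$ for $p\notin X$ and rearranging, it suffices to prove
$$\sum_{p\in R}x_p(e^{a_p}-1)\le\sum_{q\in X}x_q\,e^{a_q}\big(1-(1-\theta)e^{-J_q}\big).\tag{2}$$

**The case (Edge).** Here $a_p=\theta b_p$ and $J_p=0$. For $p\in N[q]$ we have
$$b_p\le b_q+x(N[p]\setminus N[q])\le b_q+1-w_q.$$
Using $e^a-1\le ae^a$ and exchanging sums, the left side of (2) is at most
$$\theta\sum_{q\in X}x_q\sum_{p\in N[q]}x_pe^{\theta b_p}\le\theta\sum_{q\in X}x_q\,e^{\theta b_q}\,w_qe^{1-w_q}\le\theta\sum_{q\in X}x_qe^{\theta b_q}.$$
This is the right side of (2).

**The case (Ball).** Put $h_q=\theta(2-w_q)\ge\theta$. Deleting $N[p]$ removes from $\Psi$ the amount
$$a_p=\sum_{q\in X\cap N[p]}x_qh_q\ \ge\ \theta b_p.\tag{3}$$
It raises the surviving terms by
$$
\begin{aligned}
J_p&=\theta\sum_{q\in X\setminus N[p]}x_q\,x(N[q]\cap N[p])\\
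&=\theta\sum_{u\in N[p]}x_u\,x\big((X\cap N[u])\setminus N[p]\big)\ \ge\ \theta\sum_{u\in N[p]}x_u(b_u-b_p)^+ .
\end{aligned}\tag{4}
$$

Let $F_q(z)=\int_0^{h_q}e^{zs}\,ds$, which is increasing and convex in $z$. If $b_p>0$, Jensen's inequality with weights $x_q/b_p$ gives
$$e^{a_p}-1\le\sum_{q\in X\cap N[p]}\frac{x_q}{b_p}\big(e^{b_ph_q}-1\big)=\sum_{q\in X\cap N[p]}x_qF_q(b_p).$$
If $b_p=0$, the first and last expressions both vanish. After exchanging sums, (2) follows if every $q\in X$ satisfies
$$\sum_{p\in N[q]}x_pF_q(b_p)\le e^{a_q}\big(1-(1-\theta)e^{-J_q}\big).\tag{5}$$

Fix $q$, and drop the subscript from $w_q,b_q,h_q,F_q$. Let $\mu_p=(b_p-b)^+/(1-b)$, or $\mu_p=0$ if $b=1$. Then $\mu_p\in[0,1]$ and $b_p\le(1-\mu_p)b+\mu_p$. Hence
$$F(b_p)\le(1-\mu_p)F(b)+\mu_pF(1).$$
Let $\mu=\frac1w\sum_{p\in N[q]}x_p\mu_p\in[0,1]$. By (4), $J_q\ge\theta w\mu(1-b)$. Together with (3), this reduces (5) to
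$$w\big[(1-\mu)F(b)+\mu F(1)\big]\le e^{\theta b}\big(1-(1-\theta)e^{-\theta w\mu(1-b)}\big).$$

The left side is linear in $\mu$ and the right side is concave in $\mu$. So it suffices to check $\mu=0$ and $\mu=1$, that is,
$$w\int_0^he^{b(s-\theta)}ds\le\theta\qquad\text{and}\qquad w(e^h-1)e^{-\theta b}+(1-\theta)e^{-\theta w(1-b)}\le1 .$$
Both left sides are convex in $b$, so it suffices to check $b=0$ and $b=1$. The two checks at $b=1$ coincide, which leaves three inequalities:
$$wh\le\theta,\qquad w(e^h-1)\le\theta e^\theta,\qquad w(e^h-1)+(1-\theta)e^{-\theta w}\le1.\tag{6}$$
Section 9 proves them for $w\in[0,1]$, $\theta\in[0,1/2]$ and $h=\theta(2-w)$. □

## 6 Improved Algorithm Above the Threshold

### 6.1 The Algorithm

Let $\tilde\varphi(\epsilon)=\varphi(\epsilon)$ for $\epsilon\le1/2$, and $\tilde\varphi(\epsilon)=\frac12-(1-\epsilon)\ln2$ for $\epsilon\ge1/2$. Then
$$\tilde\varphi(\epsilon)\ge\epsilon^2/2\qquad\text{on }[0,1].\tag{7}$$
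On $[1/2,1]$, this holds because $\tilde\varphi$ is linear there and the inequality holds at both ends.

**Theorem 7.** *Take an instance with overlapping groups and factor $c\in(0,2]$, a set $I\subseteq[m]$, and rationals $\epsilon_i\in(0,1)$ for $i\in I$. In each of the following cases, a deterministic polynomial-time algorithm returns an $\alpha$-approximation $S$ with $|S\cap\mathcal X_i|\ge(1-\epsilon_i)k_i$ for all $i\in I$:*

1. *$\alpha=2/c$ and $\sum_{i\in I}e^{-k_i\tilde\varphi(\epsilon_i)}\le1$;*
2. *$\alpha=(c+2)/c^2$ and $\sum_{i\in I}e^{-k_i\varphi(\epsilon_i)}\le1$.*

**Algorithm Outline.** In case 1, use (Ball) and $\theta_i=\min(\epsilon_i,1/2)$. In case 2, use (Edge) and $\theta_i=\epsilon_i$.

1. For a guess $\gamma$, let $G_\gamma$ join distinct points at distance less than $\gamma/\alpha$. Form the linear program consisting of $x\ge0$, the constraints $x(\mathcal X_i)\ge k_i$ for all $i$, and the chosen condition on $G_\gamma$.
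2. Find the largest pairwise distance $\gamma$ for which the program is feasible. Let $x$ be a solution and let $V$ be its support.
3. Let $\Psi_i$ be the potential of Section 5 for $X=\mathcal X_i\cap V$ and $\theta=\theta_i$. Define
$$\Phi(S,R)=\sum_{i\in I}(1-\theta_i)^{|S\cap\mathcal X_i|-(1-\epsilon_i)k_i}\,e^{-\Psi_i(R)} .$$
4. Start from $(S,R)=(\emptyset,V)$. While $R\ne\emptyset$, move to the pair $(S\cup\{p\},R\setminus N[p])$, with $p\in R$, that minimizes $\Phi$. Return $S$.

*Proof.* **Approximation-Factor Analysis.** By Definition 1, the ends of a simple path in $G_\gamma$ with one, two or three edges are at distance less than
$$\frac\gamma\alpha,\qquad\frac2c\cdot\frac\gamma\alpha,\qquad\frac{c+2}{c^2}\cdot\frac\gamma\alpha,$$
respectively. These bounds are nondecreasing because $c\le2$. Hence any two points of a set constrained by the chosen condition are at distance less than $\gamma$.

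The indicator vector of an optimal set is therefore feasible at $\gamma=l^*$, so Step 2 finds $\gamma\ge l^*$. The output is independent in $G_\gamma$, and thus $div(S)\ge l^*/\alpha$.

**Fairness Analysis.** Since $\Psi_i(V)\ge\theta_ik_i$, the $i$-th term of $\Phi(\emptyset,V)$ is at most
$$\exp\big(-k_i[\theta_i+(1-\epsilon_i)\ln(1-\theta_i)]\big).$$
The bracket equals $\tilde\varphi(\epsilon_i)$ in case 1 and $\varphi(\epsilon_i)$ in case 2. So $\Phi\le1$ initially.

By Lemma 6, a random choice of $p$ does not increase $\Phi$ in expectation, so the best choice does not increase it. At the end, $R=\emptyset$ and every term is at most 1. This gives $|S\cap\mathcal X_i|\ge(1-\epsilon_i)k_i$.

**Running Time Analysis.** There are $O(n^2)$ linear programs of polynomial size and at most $n$ greedy steps. It remains to bound the numerical precision.

Let $Q\ge2$ bound the denominators of the $\epsilon_i$. A violated group would end with a term of at least $(1-\theta_i)^{-1/Q}\ge1+Q^{-2}$. We can evaluate $\Phi$ to additive error $1/(4nQ^2)$ in polynomial time. With this error, $\Phi$ rises by at most $1/(2Q^2)$ over the whole run, so no group is violated. □

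**Corollary 8.** *For overlapping groups, arbitrary quotas and any $c\in(0,2]$, a deterministic polynomial-time algorithm returns a $(2/c)$-approximation $S$ with $|S\cap\mathcal X_i|\ge k_i-\sqrt{2k_i\ln(2m)}$ for all $i$.*

*Proof.* Let $I=\{i:k_i>2\ln(2m)\}$. The claim is vacuous for the other groups. For $i\in I$, choose a rational $\epsilon_i$ strictly between $\sqrt{2\ln m/k_i}$ and $\sqrt{2\ln(2m)/k_i}$. By (7), each term in case 1 of Theorem 7 is at most $1/m$. □

### 6.2 Proof of Theorem 1

**Part 1.** The lower bounds are Theorem 2. It remains to achieve ratio $1/(c-1)$ when $c>1$. We use an inequality from the appendix of Gao [2024]. For distinct points $o,o',v$, two applications of Definition 1 give
$$c^2d(o,o')\le c\,d(o,v)+c\,d(v,o')\le(c+1)\,d(o,v)+d(o,o').$$
Hence $d(o,v)\ge(c-1)\,d(o,o')$, and this also holds for $v=o'$. So every point of an optimal set is at distance at least $(c-1)l^*$ from all other points of $\mathcal X$.

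Sort the points by decreasing distance to their nearest neighbor, and return the shortest perfectly fair prefix. This prefix ends no later than the last point of an optimal set. Its diversity is therefore at least $(c-1)l^*$.

**Part 2.** Apply Theorem 7 with $I=[m]$ and all $\epsilon_i=\epsilon$. If $\tau\ge1/\varphi(\epsilon)$, each term in case 2 is at most $1/m$. The same holds in case 1 if $\epsilon\le1/2$, and by (7) also if $\tau\ge2/\epsilon^2$.

For the lower bound, we change the distances in the reduction of Addanki et al. [2022]. It is NP-hard to distinguish graphs with an independent set of size $k$ from graphs with none of size at least $(1-\epsilon)k$ (Arora et al. [1998]). Give distance 1 to edges and $2/c$ to non-edges. Definition 1 holds because its left side is at most 2 and its right side is at least 2.

Use one group with quota $k$, which meets the quota condition for every $\tau$. In the Yes case, a ratio below $2/c$ forces the output to be an independent set of size at least $(1-\epsilon)k$. In the No case, there is no such set. □

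In particular, the ratio 5 stated for all $c$ in the draft Section 5 of Gao [2024] cannot be achieved in polynomial time for $c<2/5$, unless P = NP.

## 7 Investigation of the Case ε > 1/2

Theorem 1 locates the threshold for every rational $\epsilon\in(0,1)$, but we have not determined the ratio everywhere above it. For $\epsilon>1/2$ and $1/\varphi(\epsilon)\le\tau<1/\tilde\varphi(\epsilon)$, we know only that the best ratio lies between $2/c$ and $(c+2)/c^2$.

Some restriction on $\theta$ is necessary under (Ball), whatever rounding is used. Give weight $1/(t+1)$ to each vertex of the complete bipartite graph $K_{t,t}$. For any random independent set $S$, one side $X$ is missed with probability at least $1/2$. For $\theta>\ln2$ and large $t$,
$$\mathbb E(1-\theta)^{|S\cap X|}\ge\tfrac12>e^{-\theta t/(t+1)}=e^{-\theta x(X)} .$$
So the range $\theta\le1/2$ in Theorem 5 cannot be extended past $\ln2$.

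## 8 Conclusion and Open Questions

### 8.1 Conclusion

For overlapping groups and $c<2$, the best polynomial-time ratio under $(1-\epsilon)$-fairness jumps at quotas of size $\ln m/\varphi(\epsilon)$, assuming P ≠ NP. Gao's condition $k_i\ge2\epsilon^{-2}\ln(2m)$ suffices for the optimal ratio $2/c$, deterministically and with arbitrary overlap. In this generality, no smaller constant can replace its leading 2 for all $\epsilon$.

### 8.2 Open Questions

- Is ratio $2/c$ achievable in the range left open in Section 7?
- If every point lies in at most $\Delta$ groups, is the threshold $(1+o(1))\ln\Delta/\varphi(\epsilon)$ as $\Delta\to\infty$?
- Where is the threshold if the output must also have at most $(1+\epsilon)k_i$ points in each group?

## 9 Appendix

We prove (6) for $w\in[0,1]$, $\theta\in[0,1/2]$ and $h=\theta(2-w)$.

**First inequality.** This follows from $w(2-w)\le1$.

**Second inequality.** Since $0\le h\le1$, we have $e^h-1\le h+(e-2)h^2\le h+\frac34h^2$. Also $w(2-w)^2\le\frac{32}{27}$, with the maximum at $w=2/3$. Hence
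$$w(e^h-1)\le\theta+\tfrac89\theta^2\le\theta e^\theta .$$

**Third inequality.** For fixed $w$, the expression $w(e^{\theta(2-w)}-1)+(1-\theta)e^{-\theta w}$ is convex in $\theta\in[0,1/2]$ and equals 1 at $\theta=0$. So it suffices to treat $\theta=1/2$, where the inequality becomes
$$ew+\tfrac12\le(1+w)e^{w/2}.$$
The right side is convex in $w$, so it lies above its tangent at $w=3/4$:
$$(1+w)e^{w/2}\ge e^{3/8}\Big(\frac{11}{32}+\frac{15}{8}w\Big).$$
Five terms of the exponential series give $e^{3/8}>1.4549>16/11$. The tangent is therefore at least $\frac12+\frac{30}{11}w$, and $\frac{30}{11}>e$. □
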